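\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\W}{\mathrm{W}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Com}{\mathrm{Com}}
\newcommand{\tO}{\widetilde O}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Federated Estimation of the Sliced-Wasserstein Distance,\\ With and Without Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cumulative distribution functions (CDFs) allow the Sliced Wasserstein distance between two datasets to be estimated when each dataset is split among many clients. We determine how much communication this task requires. Suppose that the datasets have $N$ points and that $\SW_2$ is wanted up to a small relative error whenever it exceeds a resolution $\veps$. Monte Carlo estimators, whether based on CDFs or on sorting, need $\veps^{-2+o(1)}$ projections in high dimension. We show that, up to logarithmic factors and uniformly in the dimension, the optimal number of bits per client is $\min(N,\veps^{-1})$ in one round and $\min(\sqrt N,\veps^{-2/3})$ with interaction. Three rounds attain the second bound, and further rounds do not improve it. For $1<p<2$ we find the optimal exponents in $N$ and in $\veps$ as well. In particular, for $1<p\le2$ no mergeable summary much smaller than the data gives a relative-error estimate of $\SW_p$, even on the line, whereas polylogarithmic summaries exist for $p=1$.
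\end{abstract}

\section{Introduction}

The Sliced Wasserstein (SW) distance \cite{rabin,bonneel} compares two measures through the transport costs between their one-dimensional projections. It is cheap to estimate when the data sit on one machine, because transport on the line is solved by sorting.

Sorting is not available when each dataset is split among clients. Vauthier, M\'erigot and Korba \cite{vmk} addressed this by writing $\SW_1$ and $\SW_2^2$ as expectations of functions of a few CDF values, which a server obtains by adding local counts. They observed that their $\SW_2$ estimator deteriorates when the measures are close, since nearly all its terms then vanish, and that importance sampling is only a partial remedy. This leaves a basic question. Is the difficulty a defect of one estimator, or is $\SW_2$ intrinsically hard to compute from split data? And what is the best that any method can do?

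Other approaches do not settle this. The federated algorithm of \cite{fedwad} iterates on an interpolating measure. Nguyen \cite{nguyen} keeps a quantile sketch for each sampled direction and proves additive error bounds. Basu and Chanda \cite{basu} ask whether sublinear communication is possible, and reach additive error of order $N^{-1/2}$ on the line with summaries of size about $\sqrt N$, for samples from regular distributions. The sketches of \cite{akbari} are built from a whole dataset and target a fixed set of directions. The control variates of \cite{douzal} reduce the number of directions under Sobolev assumptions. To our knowledge, no relative-error guarantee with sublinear communication was known for $\SW_2$ on arbitrary split data, and no tight lower bound was known for interactive protocols.

In this work, we answer the question for $1<p\le2$. The task is to estimate $\SW_p$ up to a small relative error whenever it exceeds a resolution $\veps$. The number of bits per client is as follows, up to logarithmic factors and with no dependence on the dimension.
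\begin{center}
\begin{tabular}{lcc}
\toprule
 & One round & Three or more rounds\\
\midrule
$p=2$ & $\min(N,\ \veps^{-1})$ & $\min(\sqrt N,\ \veps^{-2/3})$\\[2pt]
$1<p<2$ & $\min(N,\ \veps^{-p/2})$ & $\min\big(N^{1-1/p},\ \veps^{-p(p-1)/(2p-1)}\big)$\\
\bottomrule
\end{tabular}
\end{center}
For $p=2$ these bounds are tight for all $N$ and $\veps$. For $1<p<2$ each of the four exponents is optimal. The lower bounds hold for arbitrary randomized protocols, and those in terms of $N$ hold already on the line. By contrast, polylogarithmically many bits suffice for $p=1$, by Indyk's sketch \cite{indyk}.

Our protocols compress a multilevel version of the estimator of \cite{vmk}. We write a gap between two CDFs as a signed statistic of $\mu-\nu$ minus a nonnegative local mass. Sparse recovery \cite{ccf} handles the first term and subsampling handles the second. The main step is an inequality showing that the signed statistic can be large only where either the transport cost or the local mass is large. It may be seen as a version of the comparison between $\W_2$ and the $\dot H^{-1}$ norm \cite{peyre} that needs no density. Combining levels with sparse recovery is an idea of Indyk and Woodruff \cite{iw}. Our lower bounds use the fact that mass common to both measures can hide a discrepancy, a mechanism exploited for information divergences in \cite{gim}. The sharp exponents in $\veps$ come from high-dimensional configurations in which each discrepancy is visible from only a few directions.

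Section~\ref{sec:background} fixes the model. Section~\ref{sec:upper} constructs the protocols and Section~\ref{sec:lower} states their optimality. Section~\ref{sec:applications} gives consequences for purely relative error and for data streams. The proofs are in the appendices.

\section{Background}\label{sec:background}

\paragraph{Notations} We write $u^+=\max(u,0)$ and $[K]=\{1,\dots,K\}$. For $g\in\R^d$, $\mu_g$ is the image of $\mu$ under $x\mapsto\langle g,x\rangle$, and $F_{\mu_g}$ is its CDF. Throughout, $N\ge2$, $0<\veps\le1/2$ and $0<\delta\le1/4$. The notations $\tO$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors polynomial in $1/\delta$ and $\log(N/\veps)$. These factors depend neither on $d$ nor on the number of clients.

\paragraph{1D Wasserstein distance} Let $p>1$. For two compactly supported measures of equal mass on $\R$, with CDFs $F$ and $G$, we have (see \cite[Section 2]{bl})
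\begin{equation}\label{eq:pair}
\W_p^p=p(p-1)\iint_{x<y}\big[(F(x)-G(y))^++(G(x)-F(y))^+\big](y-x)^{p-2}\dd x\dd y .
\end{equation}
Indeed, the monotone coupling is optimal, it sends mass $(F(x)-G(y))^+$ from $(-\infty,x]$ to $(y,\infty)$, and the weight integrates to $(t-s)^p$ over $s\le x<y<t$. The two terms in \eqref{eq:pair} are therefore the costs of the rightward and leftward moves.

\paragraph{Sliced Wasserstein distance} With $\mathrm d\theta$ the uniform probability on the sphere, we set
\[
\SW_p^p(\mu,\nu)=\int_{\bS^{d-1}}\W_p^p(\mu_\theta,\nu_\theta)\dd\theta,\qquad S:=\SW_p(\mu,\nu).
\]
Our inputs $\mu,\nu$ are the empirical measures of two lists of $N$ points in the closed ball $B(0,\sqrt d)$. This ball contains $[-1,1]^d$, and random projections of its points have size $O(1)$ in every dimension.

\paragraph{Federated protocols} As in \cite{vmk}, the two lists are split arbitrarily, each client holding a nonempty part of one list. All parties know $N,d,p,\veps,\delta$ and share a source of randomness. In a \emph{round}, the server broadcasts a message and the clients reply simultaneously. Messages are self-delimiting bit strings. The \emph{cost} of a protocol is the largest number of bits that a client sends and receives.

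\begin{definition}
A protocol is \emph{$(\delta,\veps)$-accurate} if, for all inputs and all ways of splitting them, the output $\widehat S$ of the server satisfies
\[
\bP\big(|\widehat S-S|\le\delta\max(S,\veps)\big)\ge3/4 .
\]
For $1\le r\le\infty$, $\Com_p^r(N,\veps,d)$ is the least cost of a $(1/4,\veps)$-accurate protocol with at most $r$ rounds. We set $\Com_p^r(N,\veps)=\sup_d\Com_p^r(N,\veps,d)$.
\end{definition}

\section{The multilevel CDF estimators of the Sliced Wasserstein distance}\label{sec:upper}

\begin{theorem}\label{th:upper}
Let $1<p\le2$. In every dimension there are $(\delta,\veps)$-accurate protocols with
\begin{enumerate}
\item one round and cost $\tO\big(\min(N,\veps^{-p/2})\big)$;
\item three rounds and cost $\tO\big(\min(N^{1-1/p},\veps^{-p(p-1)/(2p-1)})\big)$.
\end{enumerate}
\end{theorem}

A shared random projection reduces the theorem to the case where the points lie in $B(0,1/2)$ and each is described by $\tO(1)$ bits (Appendix~\ref{app:reduction}). We assume this for the rest of the section. We also fix a guess $s\in(\veps/2,1]$ and assume $S\le s$. All dyadic guesses will be run in parallel.

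\paragraph{The estimator} A \emph{probe} is a triple $\omega=(\theta,x,y)$, where $\theta$ is uniform and $(x,y)$ independently has density $p(p-1)(y-x)^{p-2}$ on $-1/2\le x<y\le1/2$. Up to translation, this is the law $\eta_{p-1}$ of \cite{vmk}. Put
\[
\Delta(\omega)=F_{\mu_\theta}(x)-F_{\nu_\theta}(y).
\]
The server can learn one value of $\Delta$ exactly, at cost $O(\log N)$, by adding counts. Replacing $\theta$ by $-\theta$ exchanges rightward and leftward moves, so \eqref{eq:pair} gives $S^p=2\,\E\Delta^+$.

\begin{definition}\label{def:multilevel}
Let $\tau\in(0,1)$, $H\ge1$ and $J=\lceil\log_2(1/\tau)\rceil$. Set $a_0=\tau$ and $\phi_0(u)=\min(u^+,\tau)$. For $1\le j\le J$, set $a_j=2^{j-1}\tau$ and $\phi_j(u)=\min((u-a_j)^+,a_j)$. With independent probes $\omega_{ji}$, define
\[
\widehat E=\sum_{j=0}^J\frac2{L_j}\sum_{i=1}^{L_j}\phi_j\big(\Delta(\omega_{ji})\big),\qquad L_j=\lceil Ha_j/s^p\rceil .
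\]
\end{definition}

Since $\sum_j\phi_j(u)=u^+$ for $u\le1$, and $0\le\phi_j\le a_j$, we have
\begin{equation}\label{eq:variance}
\E\widehat E=S^p,\qquad \operatorname{Var}\widehat E\le\sum_j\frac{4a_j}{L_j}\,\E\phi_j(\Delta)\le\frac{2s^{2p}}H .
\end{equation}
The top level still has about $s^{-p}$ probes. Very few of them contribute, and the protocols avoid transmitting the others.

\paragraph{Splitting a CDF gap} Let $\Psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put $\Psi_\omega(t)=\Psi\big(\frac{t-x}{y-x}\big)$ and
\[
z(\omega)=\int(1-\Psi_\omega)\dd(\mu_\theta-\nu_\theta),\qquad
\beta(\omega)=\int_{(x,y]}(1-\Psi_\omega)\dd\mu_\theta+\int_{(x,y]}\Psi_\omega\dd\nu_\theta .
\]
Then
\[
\Delta=z-\beta,\qquad 0\le\beta\le2 .
\]
Both $z$ and $\beta$ are sums over the data points. Mass common to $\mu$ and $\nu$ cancels in $z$, which makes $z$ compressible. There is no cancellation in $\beta$, so it can be estimated from a subsample. The following lemma relates the two.

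\begin{lemma}\label{lem:key}
If $S\le s\le1$, there is a function $q(\omega)\ge0$ with $\E q\le2s^p\log(e/s)$ such that, at every probe,
\begin{equation}\label{eq:key1}
|z|\le5\big(q+q^{1/p}\beta^{1-1/p}\big).
\end{equation}
Consequently, for every $T>0$,
\begin{equation}\label{eq:key2}
\min\Big(1,\frac{z^2}{T^2}\Big)\le100\,\frac qT\Big(1+\frac\beta T\Big)^{p-1}.
\end{equation}
\end{lemma}

The function $q$ is a normalized transport cost inside $[x,y]$. It appears only in the analysis. Sums of the left side of \eqref{eq:key2} control the cost of sparse recovery.

\paragraph{One round} Take $\tau=\veps^{p/2}$. Level $0$ has $\tO(\tau\veps^{-p})$ probes and is evaluated exactly. The clients also send a subsample of $\tO(1/\tau)$ points and, for each $j\ge1$, a sparse-recovery sketch of the vector $(z(\omega_{ji}))_i$. The server forms estimates $\widehat\beta$ and $\widehat z$, and uses $\widehat z-\widehat\beta$ in place of $\Delta$ at these levels.

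\paragraph{Three rounds} Interaction allows a much smaller subsample, because it is now used only to locate the probes that matter.
\begin{enumerate}
\item The clients send a subsample of $\tO(\tau^{-(1-1/p)})$ points.
\item The server broadcasts it, and everyone derives a lower estimate $b(\omega)\le\beta(\omega)$. The clients sketch the vectors with entries $z/(a_j+b)$. A probe with $\Delta>a_j$ has an entry larger than $1$.
\item The server announces the large entries, and these probes are evaluated exactly.
\end{enumerate}
With high probability the server obtains exactly $\widehat E$. The choice of $\tau$ and the treatment of level $0$ are given in Appendix~\ref{app:protocols}.

\section{Optimality}\label{sec:lower}

\begin{theorem}\label{th:lower}
The following bounds hold already with two clients per dataset.
\begin{enumerate}
\item For all $N$ and $\veps$,
\[
\Com_2^1(N,\veps)=\widetilde\Omega\big(\min(N,\veps^{-1})\big),\qquad
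\Com_2^\infty(N,\veps)=\widetilde\Omega\big(\min(\sqrt N,\veps^{-2/3})\big).
\]
\item For $1<p\le2$, every $d\ge1$ and $\veps\le N^{-2}$,
\[
\Com_p^1(N,\veps,d)\ge c_pN,\qquad \Com_p^\infty(N,\veps,d)\ge c_pN^{1-1/p}.
\]
\item Let $1<p\le2$, $\gamma_1=p/2$ and $\gamma_\infty=p(p-1)/(2p-1)$. For $d\ge2$, $\veps\le\veps_0(p,d)$, $N\ge\veps^{-7}$ and $r\in\{1,\infty\}$,
\[
\Com_p^r(N,\veps,d)\ge c_{p,d}\,\veps^{-\gamma},\qquad\text{where}\quad\frac1\gamma=\frac1{\gamma_r}+\frac2{d-1}.
\]
\end{enumerate}
\end{theorem}

Combining the two theorems, with $d$ arbitrarily large in part 3, gives the main result.

\begin{corollary}
For every $3\le r\le\infty$,
\[
\Com_2^1(N,\veps)=\widetilde\Theta\big(\min(N,\veps^{-1})\big),\qquad
\Com_2^r(N,\veps)=\widetilde\Theta\big(\min(\sqrt N,\veps^{-2/3})\big).
\]
Moreover, for $1<p\le2$ and $N=\lceil\veps^{-7}\rceil$, as $\veps\to0$,
\[
\Com_p^1(N,\veps)=\veps^{-p/2+o(1)},\qquad \Com_p^r(N,\veps)=\veps^{-p(p-1)/(2p-1)+o(1)}.
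\]
\end{corollary}

The next proposition measures the gain over Monte Carlo estimation. It applies to the unbiased CDF estimators of \cite{vmk}, with any importance sampling law on the thresholds, and also to the usual sorting estimator on pooled data.

\begin{proposition}\label{prop:mc}
Let $p,d,\veps,N$ be as in Theorem~\ref{th:lower}(3). Let $\theta_1,\dots,\theta_L$ be uniform directions, and let $Z_l\ge0$ satisfy $\E[Z_l\mid\theta_l]=\W_p^p(\mu_{\theta_l},\nu_{\theta_l})$. If $(\frac1L\sum_lZ_l)^{1/p}$ is $(1/4,\veps)$-accurate, then
\[
L\ge c_{p,d}\,\veps^{-p(d-1)/(d-1+2p)}.
\]
\end{proposition}

For $\SW_2$ in high dimension, the optimal number of bits is thus the square root of the number of Monte Carlo projections in one round, and its cube root in three rounds.

\section{Applications}\label{sec:applications}

\paragraph{Purely relative error} Suppose that the points lie in $[-1,1]^d$ and that their coordinates are multiples of $1/N$. If $\mu\ne\nu$, some point has at least $1/N$ more mass under $\mu$ than under $\nu$. Since $\bP(|\theta_1|\le t)\le C\sqrt d\,t$, for half of the directions it projects at distance at least $c/(N^2\sqrt d)$ from all other points of $\nu$. Hence $S\ge c'/(N^3\sqrt d)$. Taking $\veps$ below this value, and rounding outputs below $\veps/2$ to zero, gives $|\widehat S-S|\le\delta S$.

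The inputs used for Theorem~\ref{th:lower}(2) lie on this grid. So, in every dimension and up to factors polylogarithmic in $Nd$, a relative-error estimate of $\SW_p$ costs $N$ bits in one round and $N^{1-1/p}$ bits with interaction. For $d=1$ this is a statement about $\W_p$ itself.

\paragraph{Data streams and mergeable summaries} All client messages in our protocols combine by union or by addition. Treating each point as a client gives one-pass and three-pass streaming algorithms whose memory, not counting the shared random bits, is the cost in Theorem~\ref{th:upper}. Our lower bounds are reductions from two-player problems. They therefore also apply to arbitrary mergeable summaries, and to streaming algorithms with one pass or any constant number of passes.

\paragraph{The case $p=1$} With fixed bounds on the projections, the $\SW_1$ estimator of \cite{vmk} is the $\ell_1$ norm of a sum of vectors held by the clients. Indyk's linear sketch \cite{indyk} estimates this norm in one round at cost $\tO(1)$. The one-round exponent in $N$ therefore jumps from $0$ to $1$ as soon as $p>1$, while the interactive exponent $1-1/p$ is continuous.

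\section{Conclusion}

The difference between $\SW_1$ and $\SW_2$ observed in \cite{vmk} is intrinsic. Nevertheless, CDF estimators are optimal among all federated protocols for $\SW_2$ once they are layered and compressed, and a constant number of rounds gives the full benefit of interaction.

\paragraph{Limitations} We have not optimized the logarithmic factors or the dependence on $\delta$, and we report no experiments. The protocols save communication but still process $\tO(\veps^{-p})$ probes. They reveal a subsample of the projected data and come with no privacy guarantee. For $1<p<2$, the lower bounds do not cover the crossover between the two terms of each minimum.

\paragraph{Future work} Our results leave open the cost of exactly two rounds, the exponents for $p>2$, and the exact exponents in $\veps$ in a fixed dimension.

\appendix

\section{Analysis of the multilevel CDF estimators}

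\subsection{Reducing the dimension}\label{app:reduction}

The distance $S$ may be carried by rare directions, so a few sampled directions do not determine it. A random subspace of small dimension does. Using hypercontractivity to show that random subspaces sample well is an idea of Klartag and Regev \cite{kr}.

Let $g\sim\cN(0,I_d/d)$ and $\kappa=\E|g|^p$. For $1\le p\le2$ we have $2/\pi\le\kappa\le1$, because $\E|g|^2=1$ and $|g|\ge\|g\|_1/\sqrt d$.

\begin{lemma}\label{lem:jl}
Let $1\le p\le2$, let $\mu,\nu$ be supported in $B(0,\sqrt d)$, and let $u=4\log(8/\veps^2)$. Let $k\ge u^2$ and let $\Gamma\in\R^{k\times d}$ have independent $\cN(0,1/d)$ entries. Then $V=\SW_p^p(\Gamma_\#\mu,\Gamma_\#\nu)$ satisfies
\[
\E V=\kappa S^p,\qquad\operatorname{Var}V\le\frac{4u}{\sqrt k}\,(S^p+\veps^p)^2 .
\]
\end{lemma}

\begin{proof}
Put $f(g)=\W_p^p(\mu_g,\nu_g)+\veps^p$, and take norms with respect to the law of $g$. By homogeneity, $\|f\|_1=\kappa S^p+\veps^p$. For $x,x'$ in the ball, $\langle g,x-x'\rangle$ is a centered Gaussian of variance at most $4$. The product coupling therefore gives $\|f\|_2\le\sqrt{48}+1\le8$, and so $\|f\|_2/\|f\|_1\le e^{u/4}$.

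We have $V+\veps^p=\int_{\bS^{k-1}}f(\Gamma^\top\theta)\dd\theta$, and $\Gamma^\top\theta$ has the law of $g$. This gives the mean.

For unit vectors $\theta,\theta'$, the vectors $\Gamma^\top\theta$ and $\Gamma^\top\theta'$ are Gaussian with correlation $\rho=\langle\theta,\theta'\rangle$. The first inequality below is the two-function form of Gaussian hypercontractivity \cite{nelson}, and the second is interpolation between $L^1$ and $L^2$:
\[
\E\big[f(\Gamma^\top\theta)f(\Gamma^\top\theta')\big]\le\|f\|_{1+|\rho|}^2\le\|f\|_1^2\Big(\frac{\|f\|_2}{\|f\|_1}\Big)^{4|\rho|}\le\|f\|_1^2\,e^{u|\rho|}.
\]
For independent uniform $\theta,\theta'$ we have $\E\rho^2=1/k$ and $\E e^{t\rho}\le e^{t^2/(2k)}$. Hence
\[
\frac{\operatorname{Var}V}{\|f\|_1^2}\le\E e^{u|\rho|}-1\le u\,\E\big[|\rho|e^{u|\rho|}\big]\le\frac u{\sqrt k}\big(2e^{2u^2/k}\big)^{1/2}\le\frac{4u}{\sqrt k}.\qedhere
\]
\end{proof}

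We use repeatedly that $|a^{1/p}-b^{1/p}|\le|a-b|^{1/p}$ for $a,b\ge0$. By Chebyshev's inequality and a Gaussian tail bound, there are $k=\tO(1)$ and $R=O(\sqrt k+\sqrt{\log N})$ such that, with probability at least $0.95$,
\[
|(V/\kappa)^{1/p}-S|\le\tfrac\delta{10}\max(S,\veps)\qquad\text{and}\qquad|\Gamma x|\le R\ \text{ for all data points }x.
\]
Each client replaces $x$ by $\Gamma x/(4R)$, rounded to a grid with error at most $\delta\veps/(200R)$. If $|\Gamma x|>R$, it uses $0$ instead. The new points lie in $B(0,1/2)\subset\R^k$ and take $\tO(1)$ bits each. A $(\delta/10,\veps/(4R))$-accurate estimate for them, multiplied by $4R\kappa^{-1/p}$, has the required error for the original data.

After renaming $\delta$ and $\veps$, it suffices to prove Theorem~\ref{th:upper} in the setting of Section~\ref{sec:upper}, with success probability $0.95$.

\subsection{The transport inequality}

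\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $(X,Y)$ be the monotone coupling of $\mu_\theta$ and $\nu_\theta$, and write $\E'$ and $\bP'$ for expectation and probability under this coupling. Put $h=y-x$. Let $\bar X$ and $\bar Y$ be $(X-x)/h$ and $(Y-x)/h$, clipped to $[0,1]$. Define
\[
w=|\bar X-\bar Y|,\qquad Z=\Psi(\bar Y)-\Psi(\bar X),\qquad q=\E'w^p .
\]
Then $z=\E'Z$, and $|Z|\le\frac32w$ because $|\Psi'|\le\frac32$.

\emph{The mean of $q$.} Let $\ell=|X-Y|\le1$. For fixed $h$ we have $w\le\min(1,\ell/h)$ and $\int w\dd x\le\ell$. The average of $w^p$ over $(x,y)$ is thus at most
\[
p(p-1)\,\ell\int_0^1h^{p-2}\min(1,\ell/h)^{p-1}\dd h
=p\ell^p+p(p-1)\ell^p\log\frac1\ell\le2\ell^p\log\frac e\ell .
\]
The right side is a concave increasing function of $\ell^p\in[0,1]$. The mean of $\ell^p$ over $\theta$ and the coupling is $S^p\le s^p$. Jensen's inequality gives the bound on $\E q$.

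\emph{Proof of \eqref{eq:key1}.} Let $\mathcal G$ be the event that $X,Y\in(x,y]$ and $w\le1/3$. By definition,
\[
\beta=\E'\big[(1-\Psi(\bar X))\mathbf 1_{X\in(x,y]}+\Psi(\bar Y)\mathbf 1_{Y\in(x,y]}\big].
\]
The integrand is nonnegative, and on $\mathcal G$ it equals $1+Z\ge1/2$. So $\bP'(\mathcal G)\le2\beta$, and H\"older's inequality yields
\[
\E'\big[|Z|\mathbf 1_{\mathcal G}\big]\le\tfrac32\,q^{1/p}(2\beta)^{1-1/p}.
\]
Outside $\mathcal G$ there are two cases. If $w>1/3$, then $|Z|\le\frac92w^2$. Otherwise one of $\bar X,\bar Y$ is $0$ or $1$, and the symmetry $\Psi(1-t)=1-\Psi(t)$ gives $|Z|=\Psi(w)\le3w^2$. Since $w^2\le w^p$, the complement of $\mathcal G$ contributes at most $\frac92q$. This proves \eqref{eq:key1}.

\emph{Proof of \eqref{eq:key2}.} By \eqref{eq:key1}, either $|z|\le10q$ or $|z|^p\le100\,q\beta^{p-1}$. We conclude using $\min(1,t^2)\le\min(t,t^p)$ with $t=|z|/T$.
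\end{proof}

\subsection{Two standard tools}

Set $\xi=1/(100\log_2(4/\veps))$. In the next two lemmas, all numbers of probes, magnitudes of entries, inverse accuracies and inverse failure probabilities are at most $\exp(\tO(1))$. Either tool can therefore be applied at all levels with total failure probability $\xi$.

\begin{lemma}[Sparse recovery]\label{lem:sketch}
Let $v\in\R^L$ be a sum of vectors held by the clients, let $\zeta>0$, and let $k\ge1$ be a known integer with $\sum_i\min(1,v_i^2/\zeta^2)\le k$. In one round of cost $\tO(k)$, the server obtains $\widehat v$ such that $\|\widehat v-v\|_\infty\le\zeta$ with the prescribed probability.
\end{lemma}

\begin{proof}
CountSketch \cite{ccf} with parameter $k'$ is a random matrix with entries in $\{0,\pm1\}$ and $O(k'\log(L/\xi'))$ rows. From its product with a fixed $v$, it estimates each $v_i$ by a median of signed counters. With probability $1-\xi'$, all errors are at most $\|v_{\rm tail}\|_2/\sqrt{k'}$, where $v_{\rm tail}$ is $v$ without its $k'$ largest entries in modulus.

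Take $k'=4k$. At most $k$ entries have modulus at least $\zeta$, so $\|v_{\rm tail}\|_2^2\le k\zeta^2$ and the error is at most $\zeta/2$. Each of the at most $2N$ clients sketches its own vector and rounds the counters to multiples of $\zeta/(2N)$. This changes each summed counter, and hence each median, by at most $\zeta/2$.
\end{proof}

\begin{lemma}[Subsampling]\label{lem:sample}
Let $\lambda,\sigma\in(0,1)$. With probability at least $1-2\xi$, a one-round subsample of $\tO(1/(\lambda^2\sigma))$ points in total gives estimates with $|\widehat\beta-\beta|\le\lambda(\beta+\sigma)$ at all probes.
\end{lemma}

\begin{proof}
Keep each point independently with probability $\min(1,m/N)$, and reweight. The quantity $N\beta$ is a sum over the points of terms in $[0,1]$. Bernstein's inequality bounds the failure probability at one probe by $2\exp(-c\lambda^2\sigma m)$, and we take a union bound. By Markov's inequality, the sample has at most $2m/\xi$ points with probability at least $1-\xi$. A party that sees more points aborts, so the cost bound always holds.
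\end{proof}

\subsection{The protocols}\label{app:protocols}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Removing the guess.} We construct below, for each $s$, a procedure with the following guarantee: if $S\le s$, then with probability at least $1-5\xi$ it returns $E_s\ge0$ such that
\begin{equation}\label{eq:goal}
|E_s-S^p|\le(\delta s/8)^p .
\end{equation}
Its message sizes are capped in advance, so its cost is bounded even when $S>s$. An aborted run returns $0$.

Run it in parallel for all $s\in\{1,\frac12,\frac14,\dots\}$ with $s>\veps/2$. With probability at least $0.95$, all runs with $s\ge S$ succeed. The server scans the guesses downwards and returns $E_s^{1/p}$ at the first $s$ where this exceeds $s/4$, or at the last guess.

The guess $s=1$ is valid. If $s$ is valid and $E_s^{1/p}\le s/4$, then $S\le s/2$, so the next guess is valid. The returned value thus has error at most $\delta s/8$. On stopping we have $S\ge s/8$ or $s\le\veps$, so this error is at most $\delta\max(S,\veps)$.

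\emph{Two good events.} Fix $s\ge S$ and take $H=8\xi^{-1}(8/\delta)^4$. By \eqref{eq:variance}, with probability at least $1-\xi$,
\begin{equation}\label{eq:cheb}
|\widehat E-S^p|\le\tfrac12(\delta s/8)^p .
\end{equation}
Let $\Lambda=2(J+1)\xi^{-1}\log(2e/\veps)$. By Lemma~\ref{lem:key} and Markov's inequality, with probability at least $1-\xi$,
\begin{equation}\label{eq:markov}
\frac1{L_j}\sum_iq(\omega_{ji})\le\Lambda s^p\qquad\text{for all }j.
\end{equation}
For our choices of $\tau$, the numbers $H,J,\Lambda$ are $\tO(1)$. Fix probes satisfying \eqref{eq:cheb} and \eqref{eq:markov}. Levels with $L_j=1$ are evaluated exactly, at total cost $\tO(1)$. At the other levels $L_j\le2Ha_j/s^p$. Within a level we write $z_i,\beta_i,q_i,\Delta_i$ for the values at $\omega_{ji}$.

\emph{One round.} Sending all points costs $\tO(N)$. For the other bound, take $\tau=\veps^{p/2}$ and $\lambda=(\delta/8)^2/(4800J\Lambda)$. Evaluating level $0$ exactly costs $\tO(\tau\veps^{-p})=\tO(\veps^{-p/2})$. At the same cost, Lemma~\ref{lem:sample} with $\sigma=\tau$ gives $|\widehat\beta_i-\beta_i|\le\lambda(\beta_i+\tau)$.

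Consider a level $j\ge1$. By \eqref{eq:key1}, \eqref{eq:markov}, $\beta\le2$ and Jensen's inequality, $\sum_i|z_i|\le15\Lambda sL_j$. Hence
\[
\sum_i\min\Big(1,\frac{z_i^2}{(\lambda a_j)^2}\Big)\le\frac{15\Lambda sL_j}{\lambda a_j}\le\frac{30H\Lambda}\lambda\,s^{1-p}=\tO(\veps^{-p/2}),
\]
since $p-1\le p/2$. Lemma~\ref{lem:sketch} gives $|\widehat z_i-z_i|\le\lambda a_j$ at this cost.

Put $\widehat\Delta_i=\widehat z_i-\widehat\beta_i$ and $T_i=(\beta_i+a_j)/2$. Since $\tau\le a_j$, we have $|\widehat\Delta_i-\Delta_i|\le4\lambda T_i\le T_i$. Suppose that $\phi_j(\widehat\Delta_i)\ne\phi_j(\Delta_i)$. Then one of the two arguments exceeds $a_j$, so
\[
z_i=\beta_i+\Delta_i>\beta_i+a_j-T_i=T_i .
\]
As $\beta_i\le2T_i$, inequality \eqref{eq:key2} now gives $T_i\le300q_i$. Since $\phi_j$ is $1$-Lipschitz, in all cases
\[
|\phi_j(\widehat\Delta_i)-\phi_j(\Delta_i)|\le1200\,\lambda q_i .
\]
By \eqref{eq:markov}, substituting $\widehat\Delta$ for $\Delta$ changes $\widehat E$ by at most $2400J\Lambda\lambda s^p\le\frac12(\delta s/8)^p$. Together with \eqref{eq:cheb}, this proves \eqref{eq:goal}.

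\emph{Three rounds.} Let $\sigma=\tau^{1-1/p}\ge\tau$. In round 1, apply Lemma~\ref{lem:sample} with $\lambda=1/2$. After the sample is broadcast, everyone can compute $b_i=\frac23(\widehat\beta_i-\sigma/2)^+$, which satisfies
\[
b_i\le\beta_i\le3b_i+2\sigma .
\]
At level $j$, put $T_i=a_j+b_i$ and $v_i=z_i/T_i$. The $T_i$ are public, so $v$ is a sum of vectors held by the clients. If $\Delta_i>a_j$, then $z_i>a_j+\beta_i\ge T_i$, so $v_i>1$.

We also have $1+\beta_i/T_i\le4+2\sigma/\tau\le6\sigma/\tau$. Therefore \eqref{eq:key2} and \eqref{eq:markov} give
\[
\sum_i\min(1,v_i^2)\le600\Big(\frac\sigma\tau\Big)^{p-1}\frac{\sum_iq_i}{a_j}\le1200H\Lambda\,\tau^{-(1-1/p)}=:k .
\]
In round 2, apply Lemma~\ref{lem:sketch} with fresh randomness, $\zeta=1/4$ and parameter $\lceil16k\rceil$. The set $\{i:\widehat v_i\ge3/4\}$ contains every probe with $\Delta_i>a_j$. Its elements satisfy $v_i\ge1/2$, so it has at most $4k$ of them. In round 3 they are announced and evaluated exactly.

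At cost $\tO(\tau^{-(1-1/p)})$, the server thus learns every value $\Delta(\omega_{ji})$ that exceeds $a_j$. This determines all levels $j\ge1$ of $\widehat E$. There are two ways to treat level $0$.
\begin{itemize}
\item Take $\tau=1/(2N)$. Since $\Delta$ is a multiple of $1/N$, $\phi_0(\Delta)\ne0$ implies $\Delta>a_0$. Level $0$ is then determined too, and the cost is $\tO(N^{1-1/p})$.
\item Take $\tau=\veps^{p^2/(2p-1)}$ and evaluate all of level $0$ exactly. The cost is
\[
\tO\big(\tau^{-(1-1/p)}+\tau\veps^{-p}\big)=\tO\big(\veps^{-p(p-1)/(2p-1)}\big).
\]
\end{itemize}
In both cases $E_s=\widehat E$ satisfies \eqref{eq:goal}.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{The reduction}

Alice holds $P\subseteq[K]$, Bob holds $Q\subseteq[K]$ with $|Q|\le m$, and Bob must decide whether $Q\subseteq P$. With shared randomness and success probability $2/3$, this needs $\Omega(K)$ bits in each of two cases:
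\begin{itemize}
\item $m=1$ and only Alice speaks (the index problem \cite{knr});
\item $m=K$ and interaction is unrestricted (set disjointness \cite{ks,razborov}).
\end{itemize}

\begin{lemma}\label{lem:reduction}
Let $S_0\ge2\veps$. Suppose that Alice and Bob can each build, without communication, a part of each dataset, so that for all inputs the following holds with probability at least $0.95$:
\[
Q\subseteq P\ \Longrightarrow\ S\le S_0/2,\qquad Q\not\subseteq P\ \Longrightarrow\ S\ge S_0 .
\]
If $m=1$, every one-round $(1/4,\veps)$-accurate protocol has cost $\Omega(K)$. If $m=K$, the same holds for any number of rounds.
\end{lemma}

\begin{proof}
Alice simulates two clients, and Bob simulates two clients and the server. This uses a constant multiple of the cost. In one round only Alice needs to speak, since the first broadcast does not depend on the data. An accurate output is at most $5S_0/8$ in the first case and at least $3S_0/4$ in the second. Bob therefore succeeds with probability at least $0.7$.
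\end{proof}

Each construction has $K$ blocks. Bob creates a discrepancy in the blocks of $Q$. In the blocks of $P$, Alice adds the same points to both datasets, which makes a discrepancy there cheap to transport. Each player pads both of their lists to a fixed length with equally many copies of the origin. We may assume that $K$ exceeds a large constant, since otherwise the claimed bounds are trivial.

\subsection{Blocks on a line}

\begin{proof}[Proof of Theorem~\ref{th:lower}(2)]
Let $n=\lceil(2^pm)^{1/(p-1)}\rceil\ge4$ and suppose $Kn\le N$. Block $k$ consists of the points $((k-1)n+j)/N\in[0,1]$ for $0\le j\le n$. For $k\in P$, Alice adds the points with $1\le j\le n-1$ to both datasets. For $k\in Q$, Bob adds the point with $j=0$ to the first dataset and the point with $j=n$ to the second.

If $Q\subseteq P$, shifting $n$ points by $1/N$ in each block of $Q$ gives $\W_p^p\le mnN^{-1-p}\le2^{-p}n^pN^{-1-p}$. If $k\in Q\setminus P$, then $F(x)-G(y)=1/N$ for all $x<y$ in the open interval spanned by block $k$. So \eqref{eq:pair} gives $\W_p^p\ge n^pN^{-1-p}$.

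Embed the line in $\R^d$ by $t\mapsto(t,\dots,t)$. Then $S=c\,\W_p$, where $c=(\E|\sqrt d\,\theta_1|^p)^{1/p}\ge\sqrt{2/\pi}$. Lemma~\ref{lem:reduction} applies with $S_0=cnN^{-1-1/p}\ge2N^{-2}\ge2\veps$. The constraint $Kn\le N$ allows $K\asymp_pN$ when $m=1$, and $K\asymp_pN^{1-1/p}$ when $m=K$.
\end{proof}

\subsection{Blocks on a star}

\begin{proof}[Proof of Theorem~\ref{th:lower}(1)]
Let $d=2K$ and $u_k=\sqrt d\,e_k$. Let $n=\lceil C_0m\log^3K\rceil$ for a large constant $C_0$, and suppose $3Kn\le N$. Every point below is repeated $\lfloor N/(3Kn)\rfloor$ times, so it has mass $a\asymp1/(Kn)$.

Put $P'=P\cup\{K+1,\dots,2K\}$. For each $k\in P'$, Alice draws an independent uniform $U_k\in[0,1]$ and adds the points $\frac{j+U_k}nu_k$, $0\le j<n$, to both datasets. For each $k\in Q$, Bob adds $0$ to one dataset and $u_k$ to the other, choosing by an independent fair coin.

By homogeneity, $S^2$ is the average over $g\sim\cN(0,I_d)$ of $\W_2^2$ between the images of the datasets under $tu_k\mapsto tg_k$. Let $F,G$ be the CDFs of these images.

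\emph{Case $k\in Q\setminus P$.} Let $g^*=\max(0,\max_{j\ne k}g_j)$. One projected dataset has mass $a$ at $g_k$, and the other is supported in $(-\infty,g^*]$. So $S^2\ge a\,\E[((g_k-g^*)^+)^2]$.

Choose $t$ with $\bP(g_1>t)=1/d$, so that $0\le t\le\sqrt{2\log d}$. Then $\bP(g^*\le t)\ge1/e$, and the Gaussian tail estimates give $\bP(g_k>t+\frac1{1+t})\ge c/d$. These two events are independent. Hence, whatever the offsets and coins,
\[
S^2\ge S_0^2:=\frac{c\,a}{K\log K}.
\]

\emph{Case $Q\subseteq P$.} Fix $g$ and let $M=\max_k|g_k|$. In \eqref{eq:pair}, only pairs $-M\le x<y\le M$ contribute. Fix such a pair outside a null set, let $h=y-x$, and let $t$ be the one of $x,y$ with the larger modulus. Let $I$ be the set of $k\in P'$ for which $t$ lies between $0$ and $g_k$.

Then $F(t)-G(t)=a\Sigma$, where $\Sigma$ is a sum of $|I\cap Q|$ independent signs. Let $Y$ count Alice's points $\frac{j+U_k}nu_k$ that project into $(x,y]$, without their repetitions. These points belong to both datasets, so
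\[
(F(x)-G(y))^++(G(x)-F(y))^+\le a\,(|\Sigma|-Y)^+ .
\]

For $k\in I$, the segment between $0$ and $g_k$ covers at least half of $[x,y]$. On it, Alice's points form a uniformly shifted progression of step at most $M/n$. Therefore $Y$, which is independent of $\Sigma$, stochastically dominates a binomial variable with parameters $|I|$ and $\pi=\min(1,nh/(2M))$.

If $\pi=1$, then $Y\ge|I|\ge|\Sigma|$ almost surely. Otherwise we use the inequality $(|\Sigma|-Y)^+\le\Sigma^2/(Y+1)$, valid for integers $\Sigma$ and $Y\ge0$, together with $\E\frac1{Y+1}\le\frac1{\pi(|I|+1)}$. This gives
\[
\E\big[(|\Sigma|-Y)^+\,\big|\,g\big]\le\min\Big(m,\ \frac{|I\cap Q|}{\pi(|I|+1)}\Big).
\]
The coordinates $(g_k)_{k\in P'}$ are exchangeable, and permuting them preserves $M$ and $|I|$. Given $M$, the mean of $|I\cap Q|/(|I|+1)$ is therefore at most $|Q|/|P'|\le m/K$. Integrating, and using $\E M^2\le C\log K$, we obtain
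\[
\E S^2\le2am\,\E\Big[2M\int_0^{2M/n}\min\Big(1,\frac{2M}{nhK}\Big)\dd h\Big]
=\frac{8am(1+\log K)\,\E M^2}{nK}\le\frac{Cam\log^2K}{nK}.
\]
For $C_0$ large this is at most $S_0^2/80$. By Markov's inequality, $S\le S_0/2$ with probability at least $0.95$.

\emph{Choice of $K$.} We have $S_0^2\asymp1/(K^2m\log^4K)$. So Lemma~\ref{lem:reduction} applies as soon as
\[
Km\log^3K\le cN\qquad\text{and}\qquad K^2m\log^4K\le c\,\veps^{-2}.
\]
For $m=1$ this allows $K=\widetilde\Omega(\min(N,\veps^{-1}))$. For $m=K$ it allows $K=\widetilde\Omega(\min(\sqrt N,\veps^{-2/3}))$.
\end{proof}

\subsection{Blocks on a sphere}

For $p<2$ we use oscillating blocks, which are nearly invisible from most directions. They have the parabolic scaling of curvelets \cite{cd}. In this subsection, constants depend on $p$ and $d$.

\paragraph{A model block} Let $\chi$ be a smooth nonzero radial function supported in the unit ball, and let $n=d+2$. Normalize $\chi$ so that the positive and negative parts of $\partial_1^n\chi$ are the densities of probability measures $\alpha^+$ and $\alpha^-$. Let $\rho$ be the uniform probability on $B(0,2)$.

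Let $\chi_1$ be the one-dimensional marginal of $\chi$. For a unit vector $\vartheta$, taking Fourier transforms shows that $\alpha^+_\vartheta-\alpha^-_\vartheta$ has density $\vartheta_1^n\chi_1^{(n)}$. The difference of the two CDFs is thus $D=\vartheta_1^n\chi_1^{(n-1)}$, which vanishes outside $[-1,1]$. Since $\W_1=\int|D|$ and $\W_1^p\le\W_p^p\le2^{p-1}\W_1$,
\begin{equation}\label{eq:bare}
c|\vartheta_1|^{np}\le\W_p^p(\alpha^+_\vartheta,\alpha^-_\vartheta)\le C|\vartheta_1|^n .
\end{equation}

For $a,b>0$, let $F,G$ be the CDFs of $b\rho_\vartheta+a\alpha^\pm_\vartheta$. For $x<y$,
\[
F(x)-G(y)\le a\min(D(x),D(y))-b\rho_\vartheta((x,y]),
\]
and the same holds for $G(x)-F(y)$ with $-D$. The density of $\rho_\vartheta$ is bounded below on $[-1,1]$. So the bracket in \eqref{eq:pair} is at most $Ca|\vartheta_1|^n$, and it vanishes unless $x,y\in[-1,1]$ and $y-x\le Ca/b$. Therefore
\begin{equation}\label{eq:padded}
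\W_p^p(b\rho_\vartheta+a\alpha^+_\vartheta,\ b\rho_\vartheta+a\alpha^-_\vartheta)\le Ca\,(a/b)^{p-1}|\vartheta_1|^n .
\end{equation}

\paragraph{Placing the blocks} For small $h$, choose $K\asymp h^{1-d}$ unit vectors $u_k$ at mutual distance at least $10h$. Let
\[
T_k(x)=u_k+O_k\operatorname{diag}(h^2,h,\dots,h)\,x,
\]
where $O_k$ is orthogonal and $O_ke_1=u_k$. Block $k$ is $T_k(B(0,2))$, which lies in $B(0,\sqrt d)$. If $\theta$ makes an angle $\varphi$ with $u_k$, then $\langle\theta,T_kx\rangle=\cos\varphi+\ell\langle\vartheta,x\rangle$ for a unit vector $\vartheta$, where
\[
\ell^2=h^4\cos^2\varphi+h^2\sin^2\varphi,\qquad\vartheta_1=h^2\cos\varphi/\ell .
\]
Since $\ell\ge\max(h^2,h\sin\varphi)$ and $n-p\ge d$, we have $\ell^p|\vartheta_1|^n\le h^{2p}\min(1,h/\sin\varphi)^d$. The angle has density $C\sin^{d-2}\varphi$. Hence, for every $A\ge1$,
\begin{equation}\label{eq:angular}
\int\ell^p|\vartheta_1|^n\dd\theta\le Ch^{2p+d-1},\qquad
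\int_{\sin\varphi>Ah}\ell^p|\vartheta_1|^n\dd\theta\le\frac CA\,h^{2p+d-1}.
\end{equation}
On the cap $\varphi\le h$, whose measure is at least $ch^{d-1}$, we have
\begin{equation}\label{eq:cap}
h^2\le\ell\le\sqrt2\,h^2,\qquad\vartheta_1\ge1/2 .
\end{equation}

\paragraph{Passing to point sets} If $\widehat\alpha$ is the empirical measure of $N'$ independent samples from a probability measure $\alpha$ on $B(0,2)$, then
\begin{equation}\label{eq:discrete}
\E\,\SW_p^p(\alpha,\widehat\alpha)\le C\iint\E|F_{\alpha_\theta}(t)-F_{\widehat\alpha_\theta}(t)|\dd t\dd\theta\le C/\sqrt{N'} .
\end{equation}
Some fixed list of $N'$ points therefore achieves this bound.

\begin{proof}[Proof of Theorem~\ref{th:lower}(3)]
Let $b=1/(2K)$ and $a=c_0\,b\,m^{-1/(p-1)}$ for a small constant $c_0$, both rounded down to multiples of $1/N$. For $k\in P$, Alice adds $b\,T_{k\#}\rho$ to both measures. For $k\in Q$, Bob adds $a\,T_{k\#}\alpha^+$ to $\mu$ and $a\,T_{k\#}\alpha^-$ to $\nu$.

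Suppose that $k\in Q\setminus P$ and that $\theta$ is within angle $h$ of $u_k$. By \eqref{eq:cap}, block $k$ projects above $1-4h^2$. For $j\ne k$, put $t=|\theta-u_j|\ge9h$. Block $j$ projects below
\[
1-t^2/2+2(h^2+ht)<1-4h^2,
\]
and the origin also projects below $1-4h^2$. The monotone coupling therefore matches the two pieces of block $k$ with each other. By \eqref{eq:bare} and \eqref{eq:cap},
\[
S^p\ge S_1^p:=c\,a\,h^{2p+d-1}.
\]

If $Q\subseteq P$, transport each block separately. By \eqref{eq:padded} and \eqref{eq:angular}, for $c_0$ small enough,
\[
S^p\le Cm(a/b)^{p-1}S_1^p\le(S_1/4)^p .
\]

Choose $h$ so that $4\veps\le S_1\le C\veps$. Then $bN\ge aN\ge c\veps^pN\ge c\veps^{-5}$, so the rounding changed $a$ and $b$ by at most constant factors. Replace each piece of mass $a$ or $b$ by a fixed list of $aN$ or $bN$ points satisfying \eqref{eq:discrete}. This moves each measure by $O(\veps^{5/2})=o(\veps^p)$ in $\SW_p^p$, and so changes $S$ by $o(\veps)$. Lemma~\ref{lem:reduction} applies with $S_0=3S_1/4$. Finally,
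\[
\veps^p\asymp a\,h^{2p+d-1}\asymp K^{-2-2p/(d-1)}\,m^{-1/(p-1)} .
\]
Solving for $K$ with $m=1$ and with $m=K$ gives the two exponents.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
Take the single pair $T_{1\#}\alpha^+$, $T_{1\#}\alpha^-$. By \eqref{eq:bare}, \eqref{eq:angular} and \eqref{eq:cap}, $S^p\asymp h^{2p+d-1}$. Choose $h$ with $2\veps\le S\le C\veps$. Passing to $N$ points by \eqref{eq:discrete} changes the function $\theta\mapsto\W_p(\mu_\theta,\nu_\theta)$ by $o(\veps)$ in $L^p$.

By \eqref{eq:angular}, for a large constant $A$ the directions with $\sin\varphi>Ah$ contribute at most $S^p/100$. The remaining directions have measure $O(h^{d-1})$. If $L\le ch^{1-d}$ with $c$ small, then with probability at least $0.9$ none of the remaining directions is sampled. By Markov's inequality, with probability at least $0.9$ the sampled directions with $\sin\varphi>Ah$ contribute at most $S^p/10$ to $\frac1L\sum_lZ_l$. The estimate of $S$ is then below $S/3$ with probability at least $0.8$, so it is not accurate. Hence
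\[
L>ch^{1-d}\asymp\veps^{-p(d-1)/(d-1+2p)}.\qedhere
\]
\end{proof}

\end{document}
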